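# How Many Threads Does a Parallel Galton–Watson Process Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodini, Coti and David grow a Galton–Watson tree in parallel by letting a thread pass half of its pending nodes to a new thread at a fixed threshold. We ask how fast *any* online rule can be, given its number of transfers between threads. We take a critical offspring law with bounded support and positive variance, condition the tree to have $n$ nodes, and allow any number of synchronous threads. With at most $s\ge1$ transfers on average, the least expected running time is
$$c_n\,n/\sqrt s+O(n/s+\sqrt n),\qquad c_n\to\Gamma(2/3)^{3/2},$$
for every such law. A speed-up $P$ with $1\ll P\ll\sqrt n$ therefore costs about $\Gamma(2/3)^3P^2$ transfers, whereas $O(P)$ suffice when the tree is known in advance. The bound is attained by thresholds proportional to the cube root of the total number of pending nodes. For $1\ll s\ll n$, every asymptotically optimal scheduler follows this rule in almost all its transfers, and all such schedulers have the same limit law. In this range, on binary trees, constant thresholds are asymptotically at least 12% slower.

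## I. Introduction

The subtrees of a branching process are independent, so they can be grown on different processors. In the critical case this is hard to exploit: most subtrees are tiny, a few are huge, and their roots look alike. For this reason nearly critical trees are a standard test for load balancers [2].

Bodini, Coti and David [1] address the difficulty by accumulating pending nodes and handing them to a new thread in batches of size $t$. They analyse the running time for $t=1,2$ and the lifetime of the first thread for $t=1,2,4$. They point out that threshold 2 is slower than threshold 1 in their model, which does not charge for creating threads. This suggests a question: *for a given number of hand-overs, what is the fastest way to grow the tree, and is it a threshold rule?*

We answer it for critical offspring laws with bounded support, in the fully parallel model of [1]. For $1\ll s\ll n$, the best expected time with $s$ hand-overs on average is asymptotic to $\Gamma(2/3)^{3/2}n/\sqrt s$. The operation chosen in [1], cutting a pool of nodes into equal halves, is essentially the only one that an optimal scheduler can use. However, the threshold has to vary during the run.

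The lower bound covers all schedulers that discover the tree node by node, including centralised ones and work stealing on any number of processors. It does not concern samplers that first draw a different encoding of the tree.

Earlier trade-offs between time and communication mostly treat worst-case trees. Wu and Kung [3] bound the number of individual nodes that must migrate. Blumofe and Leiserson [4] show that work stealing on $P$ processors makes $O(P\cdot\text{height})$ steals on average, which is $O(P\sqrt n)$ here; see also [5], [6]. For conditioned Galton–Watson trees, the closest work is by Avis and Devroye [7], who count the jobs created by one algorithm, budgeted depth-first search. Brázdil et al. [8] compare schedulers of branching tasks by their memory use on one processor. We know of no published sharp bound over all parallel schedulers for these trees.

Several of our tools have precedents. Halving appears in [1] and in steal-half queues [9], and quadratic load potentials are used in [5]. Our lower bound is a verification argument of the kind used in impulse control [11]. A cube-root law for a single random walk controlled at a fixed cost goes back to Miller and Orr [10].

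Section II defines the model and the algorithms. Section III proves the trade-off and describes the optimal schedulers. Section IV shows that a bounded number of readings of the total load is enough to come close to the optimum.

## II. Algorithms

Let $\xi$ be an offspring variable with $\mathbb E\xi=1$, variance $\sigma^2>0$ and $\xi\le b$. Let $d$ be the gcd of its support. The tree is conditioned to have $n$ nodes, where $n\equiv1\pmod d$ is large. In the binary case of [1], $\xi$ is uniform on $\{0,2\}$.

Each thread owns a *pool* of pending nodes. At first one pool contains the root, and an unlimited supply of other pools is empty. A *round* has three stages.

1. The scheduler makes finitely many *transfers*. A transfer redistributes the contents of two pools between them in any way.
2. It chooses a nonempty set of *active* threads, and one node in the pool of each.
3. Each chosen node is *expanded*: its children are revealed and replace it in its pool.

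Spawning a thread, stealing any number of nodes and merging two pools each count as one transfer. A scheduler is *online* if its choices depend only on $n$, on the past and on an independent random seed. Schedulers are online unless we say otherwise.

We write $T$ for the number of rounds and $S$ for the number of transfers. The *load* $Y_r$ is the total number of pending nodes at the start of round $r$, and $N_r\le Y_r$ is the number of active threads. Thus $\sum_rN_r=n$.

In the algorithm of [1], regard the two lists of a thread as one pool. For $t\ge2$ the algorithm then cuts a pool into two pools of size $t$ whenever its size reaches $2t$. For $t=1$ this is also the rule analysed there. We call it the *constant-threshold rule*. Our algorithm lets the threshold follow the load.

> **Algorithm 1: cube-root rule with parameter $\lambda>0$**
>
> While the load $Y$ is positive:
>
> 1. Set $m\leftarrow\lambda Y^{1/3}$.
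> 2. While some pool has size $x\ge2$ with $x>2m-b$, move $\lfloor x/2\rfloor$ of its nodes to a new thread.
> 3. Expand one node in every nonempty pool.

This rule does not use $n$. The following heuristic, which is not used in the proofs, explains it. Pools of typical size $m$ give about $Y/m$ threads and cause about $\sigma^2/(2m^2)$ splits per node. If a transfer is worth $\gamma$ rounds, the cost per node is $m/Y+\gamma\sigma^2/(2m^2)$. This is least when $m^3=\gamma\sigma^2Y$.

### A. A scheduler that knows the tree

For comparison, suppose that the tree is known, and fix $\beta\ge1$. Call a node heavy if its subtree has more than $\beta$ nodes. The heavy nodes form a tree with at most $n/\beta$ leaves, so they split into at most $n/\beta$ downward paths.

Give each path a thread, which walks down it and collects the light children. Whenever their subtrees total at least $\beta$ nodes, it passes them to a new thread. At the end of the path it finishes the remainder itself. Then $S\le2n/\beta$ and $T\le\text{height}+1+(b+1)\beta$. The mean height is $O(\sqrt n)$ [16], so $s$ transfers give expected time $O(n/s+\sqrt n)$.

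## III. Complexity Analysis

We first study the load, and use it to control potential functions of the pools. This determines the least value of the cost $T+\gamma S$ for each price $\gamma>0$. The best time for a given number of transfers follows by convexity. We end with the limit law and with constant thresholds.

Throughout, we put
$$\gamma=\lambda^3/\sigma^2,\qquad m(y)=\lambda y^{1/3},\qquad m_r=m(Y_r),\qquad \rho=\sqrt n+\lambda^2n^{1/3}.$$
The symbol $O_1(a)$ denotes a random variable whose mean absolute value is $O(a)$, and $o_1(a)$ is defined likewise. Constants may depend on the law of $\xi$ and on fixed exponents or test functions. They never depend on $n$, $\lambda$, $s$ or the scheduler.

### A. The total load

List the nodes by round, ordering each round before its outcomes are revealed. Let $\eta_i+1$ be the number of children of the $i$th node, and set $Z_i=1+\eta_1+\dots+\eta_i$. Write $\eta=\xi-1$.

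For a fixed seed, this is a weight-preserving bijection from trees of size $n$ to paths that first hit $0$ at time $n$. Hence, **for every scheduler, $Z$ is a random walk with step $\eta$, started at $1$ and conditioned to first hit $0$ at time $n$**. It is independent of the seed.

Let $\mathcal F_i$ be generated by the seed and $\eta_1,\dots,\eta_i$. Put $a_r=N_1+\dots+N_{r-1}$, and write $i\in r$ when $a_r\le i<a_r+N_r$. Then $Z_{a_r}=Y_r$ and
$$Y_r-j\le Z_{a_r+j}\le bY_r\qquad(0\le j\le N_r).\tag{1}$$
Let $\delta_i$ be the total variation distance between the law of $\eta_{i+1}$ given $\mathcal F_i$ and the law of $\eta$.

**Lemma 1.** *For $0\le p<2$ and $0\le q<1$,*
$$\sum_{i<n}Z_i^{-p}=O_1(n^{1-p/2}),\quad \sum_rN_rY_r^{-p}=O_1(n^{1-p/2}),\quad \sum_{i<n}\delta_iZ_i^{-q}=O_1(n^{(1-q)/2}).$$

*Proof.* Let $W_k$ be a sum of $k$ independent copies of $\eta$. The unconditioned walk from $z$ first hits $0$ at time $k\ge1$ with probability $h_k(z)=\frac zk\mathbb P(W_k=-z)$ [12]. For $z\ge0$ with $z\equiv k\pmod d$, the non-uniform local limit theorem [13, Ch. VII, Thm. 16] gives
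$$\mathbb P(W_k=-z)=\frac{d}{\sigma\sqrt{2\pi k}}e^{-z^2/(2\sigma^2k)}+O\big(k^{-1}(1+z/\sqrt k)^{-4}\big).$$
Put $\omega_k(z)=k^{-3/2}(1+z/\sqrt k)^{-3}$. It follows that $h_k(z)\le Cz\,\omega_k(z)$. It also follows that, for $k\ge2$, $z\ge1$ and any two possible steps $j,j'$,
$$|h_{k-1}(z+j)-h_{k-1}(z+j')|\le C\omega_k(z).$$

Take $k=n-i$. Given $Z_i=z$, the next step is $j$ with probability $\mathbb P(\eta=j)h_{k-1}(z+j)/h_k(z)$. Since $h_k(z)=\mathbb Eh_{k-1}(z+\eta)$, we obtain $\delta_ih_k(z)\le C\omega_k(z)$. This is also true for $k=1$, where $z=1$.

Let $\pi_i(z)$ be the probability that the unconditioned walk from $1$ stays positive for $i$ steps and ends at $z$. We have $\mathbb P(Z_i=z)=\pi_i(z)h_k(z)/h_n(1)$ and $h_n(1)\asymp n^{-3/2}$. So both $\mathbb EZ_i^{-1-q}$ and $\mathbb E[\delta_iZ_i^{-q}]$ are at most
$$Cn^{3/2}\sum_{z\ge1}\pi_i(z)\,\omega_k(z)\,z^{-q}.$$
We use the ballot estimates $\sum_z\pi_i(z)\le Ci^{-1/2}$ and $\pi_i(z)\le Czi^{-3/2}$, valid for centred walks of finite variance [14, Sec. 2].

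For $1\le i\le n/2$ we have $n^{3/2}\omega_k\le C$, and splitting the sum at $z=\sqrt i$ gives $O(i^{-(1+q)/2})$. For $i>n/2$ we get $C\sum_zz^{1-q}\omega_k(z)=O(k^{-(1+q)/2})$. Summing over $i$ proves the third claim, and the first for $p\ge1$. Jensen's inequality covers $p<1$. The second claim follows from the first and (1). ∎

The next lemma lets us compute as if the tree were not conditioned. Let $F_r$ be a function of the history before the expansions of round $r$ and of the $N_r$ steps of that round, defined for all values of these steps in the support of $\eta$. Write $\overline{F_r}$ for its average when the steps are independent copies of $\eta$.

**Lemma 2.** *Let $0\le q<1$. If changing one step of round $r$ always changes $F_r$ by at most $Y_r^{-q}$, then*
$$\sum_r(F_r-\overline{F_r})=O_1(n^{(1-q)/2}).$$

*Proof.* Reveal the steps of the round one at a time, averaging the unrevealed ones as independent copies of $\eta$. This writes $F_r-\overline{F_r}=\sum_{i\in r}\Delta_i$, with $\Delta_i$ measurable for $\mathcal F_{i+1}$.

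As a function of $\eta_{i+1}$, the term $\Delta_i$ has oscillation at most $Y_r^{-q}$ and has mean zero under the law of $\eta$. By (1),
$$|\Delta_i|\le CZ_i^{-q},\qquad |\mathbb E[\Delta_i\mid\mathcal F_i]|\le C\delta_iZ_i^{-q}.$$
By Lemma 1 the conditional means sum to $O_1(n^{(1-q)/2})$. What remains is a martingale with second moment at most $C\,\mathbb E\sum_iZ_i^{-2q}=O(n^{1-q})$. ∎

The optimal cost will be expressed through
$$H=\sum_{i<n}Z_i^{-2/3},\qquad \mu_n=\mathbb EH,\qquad J=\int_0^1\mathbf e(v)^{-2/3}\,dv,$$
where $\mathbf e$ is the standard Brownian excursion. The law of $H$ does not depend on the scheduler. The value of $\mathbf e$ at a uniform time has density $4xe^{-2x^2}$, so
$$\mathbb E\int_0^1\mathbf e(v)^{-p}\,dv=2^{p/2}\,\Gamma(1-p/2)\qquad(p<2).\tag{2}$$

**Lemma 3.** *We have $\sum_rN_rY_r^{-2/3}=H+O_1(n^{5/12})$. Moreover $(\sigma/n)^{2/3}H\to J$ in law, and $(\sigma/n)^{2/3}\mu_n\to2^{1/3}\Gamma(2/3)$.*

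*Proof.* Let $M_r=\max_{i\in r}|Z_i-Y_r|$. For $i\in r$ we have $|Z_i^{-2/3}-Y_r^{-2/3}|\le Z_i^{-2/3}M_r/Y_r$. Also, by (1),
$$\sum_{i\in r}Z_i^{-2/3}\le\frac{N_r}{Y_r}\sum_{j=1}^{Y_r}j^{-2/3}\le3N_rY_r^{-2/3}.$$
The error in the first claim is thus at most $3\sum_rF_r$, where $F_r=N_rY_r^{-5/3}M_r$. One step changes $F_r$ by $O(Y_r^{-2/3})$, and Doob's inequality gives $\overline{F_r}\le2\sigma N_rY_r^{-7/6}$. Lemmas 1 and 2 give the claim.

The process $Z_{\lfloor nv\rfloor}/(\sigma\sqrt n)$ converges in law to $\mathbf e$ for the uniform norm [15]. Replacing $Z_i$ by $\max(Z_i,\varepsilon\sqrt n)$ turns $H/n^{2/3}$ into a bounded continuous functional of this process. It changes $H$ by at most $(\varepsilon\sqrt n)^{1/3}\sum_iZ_i^{-1}=O_1(\varepsilon^{1/3}n^{2/3})$. Let $n\to\infty$, then $\varepsilon\to0$, and use (2). ∎

### B. Balance of a potential

Call $\varphi:[0,\infty)\to\mathbb R$ *admissible* if $\varphi(0)=0$, its derivative is bounded and Lipschitz, and $|\varphi''(u)|\le C/(1+u)$ almost everywhere. For pool sizes $\mathbf x=(x_j)$, put
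$$\Psi(\mathbf x,y)=\sum_j\varphi\big(x_j/m(y)\big).$$
The *potential* is $\Psi(\mathbf x,Y)$, where $Y$ is the current load. It is $0$ when $Y=0$. The *drop* of a transfer is the amount by which it lowers the potential. Finally, let
$$L_m\varphi(x)=\mathbb E\,\varphi\big((x+\eta)/m\big)-\varphi(x/m).$$

**Lemma 4.** *For every admissible $\varphi$, every scheduler and every $\lambda>0$,*
$$\sum_{\rm transfers}{\rm drop}=\sum_r\ \sum_{j\text{ active in }r}L_{m_r}\varphi(x_j)+O_1(n^{1/3}/\lambda).$$

*Proof.* Fix a round and omit its index. Let $\mathbf x$ and $\mathbf x'$ be the pool sizes just before and just after the expansions, with loads $Y$ and $Y'=Y+D$. We claim that
$$\Psi(\mathbf x',Y')-\Psi(\mathbf x,Y)=A+DB+O\big(D^2/(Ym)\big),\tag{3}$$
where
$$A=\Psi(\mathbf x',Y)-\Psi(\mathbf x,Y),\qquad B=\partial_y\Psi(\mathbf x',Y)=-\frac1{3Y}\sum_j\psi(x_j'/m),$$
and $\psi(u)=u\varphi'(u)$.

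The function $\psi$ is Lipschitz and vanishes at $0$. Hence $\partial_y^2\Psi(\mathbf x',y)=O(1/(Ym))$ for almost every $y\in[Y/2,bY]$, and Taylor's formula gives (3) when $Y'\ge Y/2$. When $Y'<Y/2$, each of $\Psi(\mathbf x',Y')$, $\Psi(\mathbf x',Y)$ and $DB$ is $O(Y/m)$, while $D^2\ge Y^2/4$. So (3) holds again.

We have $B=O(1/m)$ and $D=O(Y)$. Changing one step changes $A$ by $O(1/m)$, $B$ by $O(1/(Ym))$ and $D$ by $O(1)$. It therefore changes each of $A$, $DB$ and $D^2/(Ym)$ by $O(1/m)$. By Lemma 2 with $q=1/3$, replacing these three terms by their averages in all rounds costs $O_1(n^{1/3}/\lambda)$.

Now $\overline A=\sum_{j\text{ active}}L_m\varphi(x_j)$ and $\overline{D^2}=\sigma^2N$. Up to a constant, $B$ is a sum of $N$ functions of single steps, each with oscillation $O(1/(Ym))$. Thus $\overline{DB}=O(N/(Ym))$. By Lemma 1, $\sum_rN_r/(Y_rm_r)=O_1(n^{1/3}/\lambda)$.

The potential starts at $\varphi(1/\lambda)=O(1/\lambda)$ and ends at $0$. Summing (3) over the rounds proves the lemma. ∎

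### C. A lower bound for every scheduler

Consider the cubic
$$f(u)=-2u+\tfrac32u^2-\tfrac13u^3,\qquad f'(u)=-(u-1)(u-2),$$
which has $f(1)=-5/6$ and $f(2)=-2/3$. Its Taylor expansion gives
$$L_mf(x)=\frac{\sigma^2}{2m^2}\Big(3-\frac{2x}m\Big)-\frac{\mathbb E\eta^3}{3m^3},$$
and so
$$\gamma L_{m(y)}f(x)=\tfrac32\lambda y^{-2/3}-\frac xy+O(1/y).\tag{4}$$
In a round, the terms $x_j/Y_r$ of the active threads add up to at most $1$. This is how the number of rounds enters. By Lemmas 1 and 3, and since $\lambda n^{5/12}\le\rho$,
$$\gamma\sum_r\sum_{j\text{ active}}L_{m_r}f(x_j)\ \ge\ \tfrac32\lambda H-T+O_1(\rho).\tag{5}$$
Equality holds in (5) if all nonempty pools are always active.

We use the admissible function $g(u)=f(\min(u,2))$. The difference $g-f$ is convex, so $L_mg\ge L_mf$ by Jensen's inequality.

**Lemma 5.** *If $u,v,u',v'\ge0$ and $u+v=u'+v'$, then*
$$g(u)+g(v)-g(u')-g(v')\le1.$$
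*For each $\varepsilon>0$, the left side is bounded away from $1$ unless $(\min(u,v),\max(u,v),u',v')$ is within $\varepsilon$ of $(0,2,1,1)$ in every coordinate.*

*Proof.* Let $w=u+v$. If $w\le2$, the identity $f(u)+f(v)=f(w)-uv(3-w)$ shows that the left side equals
$$(u'v'-uv)(3-w)\le\tfrac14w^2(3-w)=1-\tfrac14(2-w)^2(1+w).\tag{6}$$
If $w\ge2$, then $\max(u,v)\ge1$. We have $-5/6\le g\le0$ everywhere and $g\le-2/3$ on $[1,\infty)$. The left side is therefore at most $-2/3+5/3=1$.

In both cases equality forces $u'=v'=1$, and then $\{u,v\}=\{0,2\}$. If $w\ge4$, then $\max(u',v')\ge2$ and the left side is at most $5/6$. Compactness of the region $w\le4$ gives the second claim. ∎

Combining (5) with Lemma 4 for $g$ and with Lemma 5 yields the lower bound.

**Theorem 1.** *For every online scheduler and every $\lambda>0$,*
$$T+\gamma S\ \ge\ \tfrac32\lambda H+\gamma\sum_{\rm transfers}(1-{\rm drop})+O_1(\rho).$$
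*Here drops are measured with $g$, and every term of the sum is nonnegative.*

### D. Cost of the cube-root rule

For the matching upper bound we need a potential that drops by almost $1$ at every split. This must include splits of pools far above the threshold, which occur when the load falls quickly. Define
$$\tilde g=f\ \text{ on }[0,2],\qquad \tilde g(u)=1+2\tilde g(u/2)\ \text{ for }u>2.$$
Since $f(2)=1+2f(1)$ and $f'(2)=f'(1)$, this function is continuously differentiable. For $u>2$ we have $\tilde g'(u)=\tilde g'(u/2)$ and, almost everywhere, $\tilde g''(u)=\frac12\tilde g''(u/2)$. So $\tilde g$ is admissible.

**Theorem 2.** *For every $\lambda>0$, Algorithm 1 satisfies $T+\gamma S=\frac32\lambda H+O_1(\rho)$.*

*Proof.* By Theorem 1, only the upper bound is needed.

Consider an active pool of size $x$. If $x+b\le2m$, then $L_m\tilde g(x)=L_mf(x)$. Otherwise $x=1$ and $m<(b+1)/2$, and both quantities are $O(m^{-3})$. As $\gamma m_r^{-3}=1/(\sigma^2Y_r)$, formula (5) holds with equality for $\tilde g$ in place of $f$.

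A pool that is split has $u=x/m>2-b/m$. Rounding its halves changes the drop by $O(m^{-2})$, because $\tilde g'$ is Lipschitz and the first-order terms cancel. By the definition of $\tilde g$ when $u>2$, and by (6) when $u\le2$,
$${\rm drop}=\tilde g(u)-2\tilde g(u/2)+O(m^{-2})\ge1-Cm^{-2}.\tag{7}$$
Let $V$ be the sum of $m_r^{-2}$ over all splits. Lemma 4 gives
$$T+\gamma S\le\tfrac32\lambda H+C\gamma V+O_1(\rho).\tag{8}$$

It remains to show that $\gamma\,\mathbb EV=O(\rho)$. Each split creates an active thread, so round $r$ has at most $N_r$ splits. In particular $S\le n$. Put $Q=\lambda^2\,\mathbb ES$. By Cauchy–Schwarz and Lemma 1,
$$\gamma\,\mathbb EV\le\gamma\,(\mathbb ES)^{1/2}\Big(\mathbb E\sum_rN_rm_r^{-4}\Big)^{1/2}\le Cn^{1/6}\sqrt Q.$$
Taking expectations in (8) now gives
$$Q\le C\big(n^{2/3}+\rho/\lambda+n^{1/6}\sqrt Q/\lambda\big).$$
For $\lambda\ge n^{-1/6}$ this implies $Q=O(n^{2/3}+\lambda n^{1/3})$. For smaller $\lambda$ the same bound follows from $S\le n$. Hence $\gamma\,\mathbb EV=O(\sqrt n+\lambda^{1/2}n^{1/3})=O(\rho)$. ∎

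For example, if a transfer costs as much as a round, the least expected cost is asymptotic to $3\cdot2^{-2/3}\,\Gamma(2/3)\,n^{2/3}$.

### E. Time for a given number of transfers

Let $T^*(n,s)$ be the infimum of $\mathbb ET$ over online schedulers with $\mathbb ES\le s$. The function $\lambda\mapsto\frac32\lambda\mu_n-\lambda^3s/\sigma^2$ is largest at
$$\lambda_s=\sigma\sqrt{\mu_n/(2s)}\asymp n^{1/3}/\sqrt s.$$
Its maximum is $c_nn/\sqrt s$, where $c_n=\sigma\mu_n^{3/2}/(\sqrt2\,n)$. This leads to our main result.

**Theorem 3.** *For every critical offspring law with bounded support and positive variance, uniformly in $s\ge1$,*
$$T^*(n,s)=c_n\frac n{\sqrt s}+O\Big(\frac ns+\sqrt n\Big),\qquad c_n\to\Gamma(2/3)^{3/2}=1.5757\ldots$$
*The upper bound is achieved by Algorithm 1 with a possibly random choice of $\lambda$. In particular, if $1\ll P\ll\sqrt n$, the least expected number of transfers that allows $\mathbb ET\le n/P$ is $(\Gamma(2/3)^3+o(1))P^2$.*

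*Proof.* The limit of $c_n$ comes from Lemma 3. For the lower bound, take expectations in Theorem 1 with $\lambda=\lambda_s$, for which $\rho=O(\sqrt n+n/s)$.

For the upper bound, let $T^\circ(s)$ be the same infimum restricted to random mixtures of cube-root rules. This function is convex and nonincreasing. It is finite on $[0,\infty)$, since a very large $\lambda$ gives $S=0$. Let $-\gamma\le0$ be a subgradient at $s$. Every cube-root rule then satisfies
$$T^\circ(s)\le\mathbb ET+\gamma\,\mathbb ES-\gamma s.$$
If $\gamma=0$, Theorem 2 with $\lambda\to0$ gives $T^\circ(s)=O(\sqrt n)$. Otherwise take $\lambda=(\gamma\sigma^2)^{1/3}$, so that
$$T^\circ(s)\le\tfrac32\lambda\mu_n-\lambda^3s/\sigma^2+C\lambda^2n^{1/3}+C\sqrt n.$$
Let $C'$ be a large constant. If $\lambda\ge C'n^{1/3}/\sqrt s$, the first three terms have a negative sum, because $s\ge1$. If not, the third term is $O(n/s)$ and the first two sum to at most $c_nn/\sqrt s$.

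The last assertion follows by taking $s=(\Gamma(2/3)^3\pm\varepsilon)P^2$. ∎

### F. Limit law and shape of optimal schedulers

Suppose now that $n^{-1/6}\ll\lambda\ll n^{1/3}$, so that $\rho=o(\lambda n^{2/3})$. Call a sequence of online schedulers *asymptotically optimal* if $\mathbb E[T+\gamma S]\sim\frac32\lambda\mu_n$. Algorithm 1 is asymptotically optimal. So is any sequence with $\mathbb ES\le s$ and $\mathbb ET\sim T^*(n,s)$, where $1\ll s\ll n$ and $\lambda=\lambda_s$.

**Theorem 4.** *In this range, every asymptotically optimal sequence has the following properties.*

1. *In law,*
$$\Big(\frac T{\gamma^{1/3}n^{2/3}},\ \frac S{(n/\gamma)^{2/3}}\Big)\to\Big(J,\frac J2\Big),\qquad\text{and hence}\qquad\frac{ST^2}{n^2}\to\frac{J^3}2.$$
2. *Fix $\varepsilon>0$. Apart from an expected number $o(\mathbb ES)$ of exceptions, every transfer turns two pools of sizes $2m_r$ and $0$ into two pools of size $m_r$, each size being correct to within $\varepsilon m_r$.*

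*Proof.* By Theorem 1, $T+\gamma S-\frac32\lambda H$ is bounded below by a term $o_1(\lambda n^{2/3})$. Its mean is $o(\lambda n^{2/3})$, so it is itself $o_1(\lambda n^{2/3})$.

Apply Theorem 1 to the same scheduler with $\theta\lambda$ in place of $\lambda$, for a fixed $\theta>0$. The variable $H$ is unchanged. Subtracting gives
$$(\theta^3-1)\gamma S\ge\tfrac32(\theta-1)\lambda H+o_1(\lambda n^{2/3}).$$
Letting $\theta$ tend to $1$ from each side shows that $\gamma S=\frac12\lambda H+o_1(\lambda n^{2/3})$. Hence $T=\lambda H+o_1(\lambda n^{2/3})$, and Lemma 3 gives the first claim.

Taking expectations in Theorem 1 gives $\mathbb E\sum(1-{\rm drop})=o(\lambda n^{2/3}/\gamma)=o(\mathbb ES)$. By Lemma 5, each exceptional transfer contributes at least a positive constant, depending on $\varepsilon$, to this sum. ∎

### G. Constant thresholds

We can now compare the algorithm of [1] with the optimum. It has the right order of magnitude and a strictly larger constant.

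**Theorem 5.** *On binary trees, the constant-threshold rule with $1\le t=o(\sqrt n)$ satisfies*
$$(\sqrt\pi-o(1))\,n\le\mathbb ET\,\sqrt{\mathbb ES}\le Cn.$$

*Proof.* A split lowers $\sum_jx_j^2$ by $2t^2$. The expansions of round $r$ raise this sum by $N_r$ on average for independent steps, and one step changes it by $O(t)$. Lemma 2 with $q=0$ gives $2t^2S=n+O_1(t\sqrt n)$, so $\mathbb ES\sim n/(2t^2)$. Also $1\le2tN_r/Y_r$ in every round, so $\mathbb ET=O(t\sqrt n)$ by Lemma 1. This proves the upper bound.

For the lower bound, let $X=\sum_jx_j(x_j-t)(x_j-2t)$. Splits leave $X$ unchanged, and $|X|\le2t^2Y$. With primes denoting values after the expansions, $\overline{X'-X}=3(Y-tN)$.

Fix $\theta>0$, on which constants may now depend, and let $\kappa(y)=1/(y+\theta\sqrt n)$. Then
$$\kappa(Y')X'-\kappa(Y)X=\kappa(Y)(X'-X)-\kappa(Y)^2DX'+O\big(t^2\kappa(Y)^2D^2\big).$$
One step changes each of the three expressions on the right by $O(t^2/\sqrt n)$. The last two have averages $O(t^2N/n)$. Summing over the rounds and applying Lemma 2 gives
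$$\sum_r\kappa(Y_r)(Y_r-tN_r)=O_1(t^2).$$
Since $\kappa(Y_r)Y_r\le1$, we get $\mathbb ET\ge t\,\mathbb E\sum_rN_r\kappa(Y_r)-O(t^2)$.

Each round has at most $\max_iZ_i$ steps, which is $o(n)$ in probability. The convergence of $Z$ to $\mathbf e$ and bounded convergence therefore give
$$n^{-1/2}\,\mathbb E\sum_rN_r\kappa(Y_r)\to\mathbb E\int_0^1\frac{dv}{\mathbf e(v)+\theta}.$$
Letting $\theta\to0$ and using (2), we find $\mathbb ET\ge(\sqrt{2\pi}-o(1))\,t\sqrt n$. ∎

We have $\sqrt\pi/\Gamma(2/3)^{3/2}=1.1248\ldots$ So for $1\ll t\ll\sqrt n$, a constant threshold is asymptotically at least 12% slower than the optimum with the same expected number of transfers. For the same expected time, it spawns at least 26% more threads.

## IV. Implementation details

Algorithm 1 reads the total load in every round, and our model does not charge for this. On a real machine it would require a heavily shared counter. When $n$ is known, a bounded number of readings is enough.

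Fix $\theta>0$ and an integer $K$. Read the load in the first round, and again whenever $\lfloor Ka_r/n\rfloor$ takes a new value. This makes at most $K$ readings. The count $a_r$ is determined by the numbers of live threads in past rounds, so it requires no access to the pools. Let $\hat Y_r$ be the latest reading plus $\theta\sqrt n$, and run Algorithm 1 with $\hat m_r=m(\hat Y_r)$ in place of $m_r$.

**Theorem 6.** *For every $\varepsilon>0$ there are $\theta$ and $K$ such that, whenever $n^{-1/6}\ll\lambda\ll n^{1/3}$, this scheduler satisfies*
$$\liminf_{n\to\infty}\ \mathbb P\Big(T+\gamma S\le\big(\tfrac32+\varepsilon\big)\lambda H\Big)\ge1-\varepsilon.$$

*Proof.* We have $\hat m_r\ge m_0:=\lambda(\theta\sqrt n)^{1/3}$, and $m_0\to\infty$. Use the potential $\sum_j\tilde g(x_j/\hat m_r)$.

A reading changes this potential by $O(\max_iZ_i/m_0)$. By (7), a split lowers it by at least $1-O(m_0^{-2})$. By Lemma 2 with $q=0$, its increments at expansions may be replaced by their averages at a cost $O_1(\sqrt n/m_0)$. These averages are given by (4) with $y=\hat Y_r$. Hence
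$$T+(1-o(1))\gamma S\le\tfrac32\lambda\sum_rN_r\hat Y_r^{-2/3}+\sum_r\Big(1-\frac{Y_r}{\hat Y_r}\Big)+R,\tag{9}$$
where $R/(\lambda n^{2/3})\to0$ in probability for fixed $\theta$ and $K$.

Fewer than $n/K$ steps separate a reading from the start of any round that uses it. Since $\mathbf e$ is continuous, for a given $\theta$ we can choose $K$ so that, for large $n$,
$$Y_r\le\hat Y_r\le Y_r+2\theta\sqrt n\quad\text{for all }r$$
with probability at least $1-\varepsilon/2$.

On this event the first sum in (9) is at most $H+O_1(n^{5/12})$, by Lemma 3. For the second sum, use $1\le2\hat m_rN_r/Y_r$ and $\hat Y^{1/3}(1-Y/\hat Y)\le(\hat Y-Y)^{1/3}$. They bound it by
$$2\lambda(2\theta\sqrt n)^{1/3}\sum_rN_r/Y_r=O_1(\theta^{1/3}\lambda n^{2/3}),$$
with a constant independent of $\theta$ and $K$.

The variable $H/n^{2/3}$ has a positive limit in law. So for small $\theta$ and large $n$, this last bound is below $\varepsilon\lambda H/2$ with probability at least $1-\varepsilon/2$. Choosing $\theta$ first and $K$ second completes the proof. ∎

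## References

[1] O. Bodini, C. Coti and J. David. Parallel Galton Watson process. arXiv:1606.06629, 2016.

[2] S. Olivier, J. Huan, J. Liu, J. Prins, J. Dinan, P. Sadayappan and C.-W. Tseng. UTS: an unbalanced tree search benchmark. *LCPC*, 2006.

[3] I-C. Wu and H. T. Kung. Communication complexity for parallel divide-and-conquer. *FOCS*, 151–162, 1991.

[4] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *J. ACM* 46:720–748, 1999.

[5] M. Tchiboukdjian, N. Gast and D. Trystram. Decentralized list scheduling. arXiv:1107.3734.

[6] C. E. Leiserson, T. B. Schardl and W. Suksompong. Upper bounds on number of steals in rooted trees. arXiv:1706.03184.

[7] D. Avis and L. Devroye. An analysis of budgeted parallel search on conditional Galton–Watson trees. arXiv:1703.10731.

[8] T. Brázdil, J. Esparza, S. Kiefer and M. Luttenberger. Space-efficient scheduling of stochastically generated tasks. arXiv:1004.4286.

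[9] D. Hendler and N. Shavit. Non-blocking steal-half work queues. *PODC*, 2002.

[10] M. H. Miller and D. Orr. A model of the demand for money by firms. *Quart. J. Econ.* 80:413–435, 1966.

[11] J. M. Harrison, T. M. Sellke and A. J. Taylor. Impulse control of Brownian motion. *Math. Oper. Res.* 8:454–466, 1983.

[12] M. Dwass. The total progeny in a branching process and a related random walk. *J. Appl. Probab.* 6:682–686, 1969.

[13] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[14] L. Addario-Berry and B. A. Reed. Ballot theorems for random walks with finite variance. arXiv:0802.2491.

[15] J.-F. Marckert and A. Mokkadem. The depth first processes of Galton–Watson trees converge to the same Brownian excursion. *Ann. Probab.* 31:1655–1678, 2003.

[16] P. Flajolet and A. Odlyzko. The average height of binary trees and other simple trees. *J. Comput. System Sci.* 25:171–213, 1982.
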